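# A SHORT ANALYSIS OF PRIVATE SAMPLED LOCAL SEARCH FOR WEIGHTED k-MEDIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampled local search draws a candidate center in proportion to its current cost and tries to swap it into the solution. A recent algorithm for private weighted $k$-median runs this search on grouped private weights. Its analysis, like earlier analyses of sampled local search, selects good clusters, finds a core in each, and counts the rounds that sample a core. We prove the same guarantee without these steps. The observation is that a point's distance to the current centers is at least the average saving it offers its optimal cluster. The expected saving is therefore bounded below by a mean of squares, and Jensen's inequality applies. This one inequality gives the estimate needed for the initialization. It also shows that a solution of cost $F$ admits an expected gain of at least $(F-6\,\mathrm{OPT})_+^2/(kF)$ per round. One application of Markov's inequality then finishes the proof. The argument is self-contained, keeps the algorithm and all constants in the error bound, and remains valid with about fifty times fewer rounds.

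## 1 INTRODUCTION

Private weighted $k$-median asks for $k$ centers in a public metric when the number of records at each location is private. Anonymous (2026), which we call the source paper, solves this problem without releasing noisy weights. It groups the small weights, initializes the centers by distance-weighted sampling, and improves them by private swaps. Its Theorem 5.2 states that the procedure is pure $\epsilon$-DP and gives a 16-approximation up to explicit additive terms. We take this end-to-end guarantee, which has the longest proof in that paper, as its main theorem.

Privacy and the error from grouping have short proofs. The difficulty is to show that the sampled centers are good. The source paper makes three separate estimates for a sample inside an optimal cluster: one for the first center, one for later initial centers, and one for swap candidates. The last uses a core of points near the optimal center and applies only to sufficiently expensive clusters. Further arguments show that suitable clusters carry much of the cost and that enough rounds sample their cores.

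We bound the expected gain directly. A point that offers a large gain must be far from the current centers, so it has a large sampling probability. Its gain then enters the expectation twice, and convexity replaces the classification of points and clusters.

**Our contributions.**

- We prove one quadratic inequality for sampling inside a cluster (Lemma 5.1). It uses two triangle inequalities and Jensen's inequality, and it replaces all three estimates above.
- We deduce a bound on the expected gain of a round for every center set of positive cost (Lemma 5.3). Its proof needs no cores or good clusters.
- We obtain the main theorem at full strength without a concentration inequality (Theorem 5.4). The proof also removes one failure parameter and permits a shorter schedule.

We include the source paper's general privacy and transfer results, its Theorems 4.3 and 4.4, with proofs that follow the original ones. Its separation example and its application to row subset selection are not treated here.

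**Organization.** Section 2 reviews earlier analyses, and Section 3 fixes notation. Section 4 recalls the grouped weights. Section 5 describes the algorithm, derives the quadratic inequality, and states the guarantee. Appendices A and B contain the remaining proofs.

## 2 Related Work

**Local search with sampled candidates.** Lattanzi & Sohler (2019) introduced sampled local search for $k$-means. Choo et al. (2020) reduced the number of rounds, and Beretta et al. (2023) improved the approximation factor. These analyses, like that of the source paper, bound the probability of sampling near the center of a good cluster. This is the step we replace. We keep the standard test swaps, which go back to Arya et al. (2001), in the nearest-center form of Kanungo et al. (2004) and Gupta & Tangwongsan (2008).

**Distance-weighted initialization.** Arthur & Vassilvitskii (2007) proved the logarithmic guarantee for the initialization, and both triangle inequalities in Section 5.2 come from their analysis. The source paper follows their induction. Appendix B.1 instead uses the shorter accounting of Dasgupta (2013), which charges each wasted draw the average cost of an uncovered cluster. Our contribution there is only the derivation of the one-cluster estimate. Kaplan & Naori (2026) obtain the tight constant for $k$-median by a finer analysis that we do not need.

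**Bounds on expected progress.** Bhattacharya et al. (2024) average swap gains uniformly over a candidate set. A quadratic expression for expected progress appears in the analysis of randomly pivoted Cholesky (Chen et al., 2022). Our last step is a standard multiplicative drift argument (Doerr et al., 2012). To our knowledge, Lemmas 5.1 and 5.3 are new.

## 3 Problem Setup

Let $(\mathcal X,d)$ be a public metric with $m$ locations and diameter $\Delta>0$, and let $2\le k\le m$. The private input is $w\in\mathbb Z_{\ge0}^{\mathcal X}$. An algorithm is pure $\epsilon$-DP if changing one coordinate of $w$ by one changes the probability of every output event by a factor of at most $e^\epsilon$. Define
$$\Phi_w(C)=\sum_x w_x\,d(x,C),\qquad \mathrm{OPT}_k(w)=\min_{|C|=k}\Phi_w(C).$$
We set $d(x,\varnothing)=\Delta$, so that the first center needs no separate treatment. We write $a_+=\max\{a,0\}$ and $\mathsf H_j=\sum_{i=1}^j1/i$. Logarithms are natural, privacy budgets are positive, and failure parameters lie in $(0,1)$.

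## 4 Privacy and Error of the Grouped Weights

### 4.1 Forming the Weights

Given budgets $\epsilon_g,\epsilon_s$, a failure parameter $\beta_g$, and an integer $R\ge1$, set
$$\kappa=\left\lceil\max\{1,(e^{\epsilon_s/R}-1)^{-1}\}\right\rceil,\qquad \lambda=\left\lceil\max\{\kappa,\epsilon_g^{-1}\log(m/\beta_g)\}\right\rceil. \tag{1}$$
Let $H=\{x:w_x+\zeta_x\ge2\lambda\}$, where the $\zeta_x\sim\mathrm{Lap}(1/\epsilon_g)$ are independent.

A public partition divides $\mathcal X$ into groups $\mathcal C_j$ with representatives $r_j\in\mathcal C_j$. Write $\pi(x)=r_j$ for $x\in\mathcal C_j$. Let $I_H$ index the groups not contained in $H$, and put $t_j=\sum_{x\in\mathcal C_j\setminus H}w_x$. The grouped weights are
$$u_x=\mathbf 1[x\in H]\max\{w_x,\lambda\}+\sum_{j\in I_H:\ r_j=x}\max\{t_j,\kappa\}.$$
Their support $K_H=H\cup\{r_j:j\in I_H\}$ is nonempty and depends only on $H$.

### 4.2 Sampling from the Weights

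A *sampling step* releases an element $y$ of a finite set with probability proportional to $Q_y(u)$. Each $Q_y$ is a polynomial with nonnegative coefficients and degree at most one in each variable. The set and the polynomials may depend on $H$ and earlier outputs. If all $Q_y(u)$ vanish, the step releases a fixed symbol.

**Lemma 4.1.** *Given $H$ and the earlier outputs, a sampling step is pure $\epsilon_0$-DP for $\epsilon_0=\log(1+1/\min\{\lambda,\kappa\})$. Releasing $H$, at most $R$ sampling steps, and other decisions of total conditional cost $\epsilon_a$ is pure $(\epsilon_g+R\epsilon_0+\epsilon_a)$-DP. Under Equation (1), $R\epsilon_0\le\epsilon_s$.*

### 4.3 Returning to the Original Weights

Consider an objective $J_w(\theta)=g(\theta)+\sum_xw_x\ell_x(\theta)$ with $0\le\ell_x\le B_{\rm loss}$ and finite infimum $\mathrm{OPT}(w)$. Suppose $|\ell_x(\theta)-\ell_{\pi(x)}(\theta)|\le d_x$ for all $\theta$, and put
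$$D_H(w)=\sum_{x\notin H}w_xd_x,\qquad P_H(w)=\sum_{j\in I_H}(\kappa-t_j)_+.$$

**Lemma 4.2.** *With probability at least $1-\beta_g$ over $\zeta$, the following holds for all $\theta$ and all $\alpha,E\ge0$. If $J_u(\theta)\le\alpha\,\mathrm{OPT}(u)+E$, then*
$$J_w(\theta)\le\alpha\,\mathrm{OPT}(w)+E+(\alpha+1)D_H(w)+\alpha B_{\rm loss}P_H(w).$$

For $k$-median, take $B_{\rm loss}=\Delta$ and $d_x=d(x,\pi(x))$. Then $D_H(w)$ equals $T_H(w):=\sum_{x\notin H}w_x\,d(x,\pi(x))$.

## 5 Local Search with Expected Gains

### 5.1 The Algorithm

Fix a public round count $T\ge1$, a budget $\epsilon_{\rm sw}$, and a failure parameter $\beta_E$. Set
$$R=k+T,\qquad \epsilon_t=\frac{\epsilon_{\rm sw}}T,\qquad b_{\rm sw}=\frac{2\Delta}{\epsilon_t}\log\frac{(k+1)T}{\beta_E},$$
and form $u$ as in Section 4.1. For a center set $C$, a *draw* selects $p$ with probability $u_p\,d(p,C)/\Phi_u(C)$. Algorithm 1 of the source paper has two phases, both using fresh randomness.

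1. Starting from $\varnothing$, add $k$ successive draws to obtain $C_0$.
2. In each of $T$ rounds, draw a candidate $p$ for the current set $C$. The action $q\in C$ replaces $q$ by $p$ and has utility
$$G(p,q)=\Phi_u(C)-\Phi_u\big((C\setminus\{q\})\cup\{p\}\big).$$
The action $\perp$ changes nothing and has utility $b_{\rm sw}$. Choose an action with probability proportional to $\exp(\epsilon_t\cdot\text{utility}/(2\Delta))$, as in McSherry & Talwar (2007).

Let $C_t$ be the set after $t$ rounds. The output is $C_T$. If the cost ever reaches zero, the algorithm pads the set to size $k$ in a public order and makes no further change.

### 5.2 Sampling Inside One Cluster

Fix $u$ and an optimal center set $O=\{o_1,\dots,o_k\}$. Partition $K_H$ into clusters $X_1,\dots,X_k$ by nearest optimal center, allowing empty clusters. For any center set $C$, possibly empty, define
$$A_i=\sum_{x\in X_i}u_x\,d(x,C),\qquad B_i=\sum_{x\in X_i}u_x\,d(x,o_i),\qquad S(p)=\sum_{x\in X_i}u_x\,d(x,p)\quad(p\in X_i).$$
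These are the costs of serving $X_i$ from $C$, from $o_i$, and from $p$. Write $B=\sum_iB_i=\mathrm{OPT}_k(u)$.

**Lemma 5.1.** *For every $i$ and every real $a\le A_i$,*
$$\sum_{p\in X_i}u_p\,d(p,C)\,\big(a-S(p)\big)_+\ \ge\ (a-2B_i)_+^2 .$$

*Proof.* Both sides vanish if $X_i$ is empty. Otherwise let $W=\sum_{x\in X_i}u_x$. Weighted sums over $X_i$ of the inequalities $d(x,C)\le d(x,p)+d(p,C)$ and $d(x,p)\le d(x,o_i)+d(o_i,p)$ give
$$d(p,C)\ge\frac{(A_i-S(p))_+}{W},\qquad \sum_{p\in X_i}\frac{u_p}{W}S(p)\le2B_i .$$
By the first bound and $a\le A_i$, the sum in the lemma is at least $\sum_{p\in X_i}(u_p/W)(a-S(p))_+^2$. The function $s\mapsto(a-s)_+^2$ is convex and nonincreasing, so Jensen's inequality and the second bound finish the proof. □

### 5.3 From One Cluster to the Final Cost

**Adding a center.** Suppose a draw lands in $X_i$ and is added to $C$. The cost of $X_i$ becomes at most $A_i-(A_i-S(p))_+$. By Lemma 5.1 with $a=A_i$, its conditional expectation is at most
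$$A_i-\frac{(A_i-2B_i)_+^2}{A_i}\le4B_i. \tag{2}$$
Dasgupta's accounting turns this into a bound for the whole initialization.

**Lemma 5.2.** $\mathbb E\,\Phi_u(C_0)\le4(1+\mathsf H_{k-1})B$.

**Swapping a center.** Let $\Gamma(p)=\max_{q\in C}G(p,q)_+$ be the best gain available from $p$. The standard test swaps make room for a candidate from $X_i$ at a price $\rho_i$, where $\sum_i\rho_i\le4B$. Applying Lemma 5.1 with $a=A_i-\rho_i$ and summing over the clusters gives the next bound.

**Lemma 5.3.** *If $|C|=k$ and $F=\Phi_u(C)>0$, then a draw $p$ satisfies*
$$\mathbb E\,\Gamma(p)\ge\frac{(F-6B)_+^2}{kF}.$$

When $F>\max\{16B,16kb_{\rm sw}\}$, this gain exceeds the loss from an accurate private choice by at least $F/(4k)$. Iterating gives the main theorem.

**Theorem 5.4.** *Let $\epsilon_g+\epsilon_s+\epsilon_{\rm sw}\le\epsilon$, and put $M_0=4(1+\mathsf H_{k-1})/\beta_i$ for a failure parameter $\beta_i$. For every integer $T\ge\max\{1,\,4k\log(M_0/16)\}$, the algorithm is pure $\epsilon$-DP. With probability at least $1-\beta_g-\beta_i-\beta_E$,*
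$$\Phi_w(C_T)\le\max\{16\,\mathrm{OPT}_k(w),\,16kb_{\rm sw}\}+17\,T_H(w)+16\,\Delta P_H(w). \tag{3}$$

Theorem 5.2 of the source paper asserts the same privacy guarantee and Equation (3), with failure probability $\beta\ge\beta_g+\beta_i+\beta_E+\beta_p$ and round count
$$T=\left\lceil\tfrac{32}{5}\big(2N_0+8\log(1/\beta_p)\big)\right\rceil,\qquad N_0=\left\lceil16k\max\{0,\log(M_0/16)\}\right\rceil.$$
This count is positive and at least $204.8\,k\log(M_0/16)$, so that theorem is a special case. Choosing the smaller count allowed by Theorem 5.4 also reduces $b_{\rm sw}$, which grows at least linearly in $T$.

## 6 Conclusion

Distance-weighted sampling favors a point at least in proportion to the gain it offers its cluster. This fact gives one quadratic inequality that serves both the initialization and the swaps. The private $k$-median guarantee follows without cores, good clusters, or a count of successful rounds.

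## A Proofs for the Grouped Weights

*Proof of Lemma 4.1.* Let $w'$ be $w$ with one record added at $x$. The densities of $w+\zeta$ and $w'+\zeta$ are within a factor $e^{\epsilon_g}$, and hence so are the probabilities of each outcome $H$.

Fix $H$. The new record affects only one coordinate $r$ of $u$, namely $x$ if $x\in H$ and $\pi(x)$ otherwise. This coordinate is at least $\min\{\lambda,\kappa\}$ and grows by at most one, so $u_r\le u'_r\le e^{\epsilon_0}u_r$. Each $Q_y$ is affine in $u_r$ with nonnegative coefficients. Therefore
$$Q_y(u)\le Q_y(u')\le e^{\epsilon_0}Q_y(u),$$
and the normalizing sums obey the same bounds. Either both sums vanish, or the two probabilities of each $y$ are within a factor $e^{\epsilon_0}$. Multiplying conditional probabilities along the released sequence gives the total cost. Equation (1) gives $\lambda\ge\kappa$ and $1+1/\kappa\le e^{\epsilon_s/R}$. □

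*Proof of Lemma 4.2.* Except with probability $me^{-\epsilon_g\lambda}\le\beta_g$, every $\zeta_x$ is at most $\lambda$, and so $w_x\ge\lambda$ on $H$. In that case $u$ arises from $w$ by moving each weight outside $H$ to its representative and adding total weight $P_H(w)$. Thus, for every $\theta$,
$$-D_H(w)\le J_u(\theta)-J_w(\theta)\le D_H(w)+B_{\rm loss}P_H(w).$$
The left inequality and the hypothesis give $J_w(\theta)\le\alpha\,\mathrm{OPT}(u)+E+D_H(w)$. The right inequality gives $\mathrm{OPT}(u)\le\mathrm{OPT}(w)+D_H(w)+B_{\rm loss}P_H(w)$. Substitution proves the claim. □

## B Proofs for the Local Search

The utility arguments condition on $\zeta$, so $u$ is fixed. If $B=0$, then $|K_H|\le k$ and the initialization selects all of $K_H$, so $\Phi_u(C_0)=\Phi_u(C_T)=0$. When analyzing the cost of a run, we may therefore assume $B>0$. Every center set in the run then has positive cost.

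### B.1 Initialization

*Proof of Lemma 5.2.* Call a cluster *covered* once a draw has landed in it, and call a draw *wasted* if its cluster was already covered. After $t$ draws, let $V_t$ be the total cost of the covered clusters. Let $n_t\ge k-t$ be the number of uncovered clusters and $Z_t$ their average cost, with $Z_t=0$ if $n_t=0$. The total cost is $V_t+n_tZ_t$.

Cluster costs never increase during the initialization. Applying Equation (2) to the first draw in each cluster therefore gives $\mathbb EV_t\le4B$.

The sequence $Z_0,\dots,Z_k$ is a supermartingale. A wasted draw cannot increase it. Any other draw removes one uncovered cluster, chosen in proportion to its cost. By Cauchy–Schwarz, the removed cost has expectation at least $Z_t$, so the average of the remaining costs has expectation at most $Z_t$.

Let $I_t$ indicate that draw $t+1$ is wasted. There are $k$ draws and $k$ clusters, and the first draw is not wasted, so $n_k=\sum_{t=1}^{k-1}I_t$. The preceding paragraph gives
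$$\mathbb E[I_tZ_k]\le\mathbb E[I_tZ_{t+1}]\le\mathbb E[I_tZ_t]=\mathbb E\left[\frac{V_tZ_t}{V_t+n_tZ_t}\right]\le\frac{\mathbb EV_t}{k-t}\le\frac{4B}{k-t}.$$
Summing over $t$ yields $\mathbb E[V_k+n_kZ_k]\le4B+4B\,\mathsf H_{k-1}$. □

### B.2 Expected Gain of a Swap

*Proof of Lemma 5.3.* Let $\phi(i)\in C$ be a center nearest to $o_i$, and let $\nu_q=|\phi^{-1}(q)|$. We choose a center $q_i$ to remove for each $i$. If $\nu_{\phi(i)}=1$, take $q_i=\phi(i)$. Assign the remaining indices to centers with $\nu_q=0$, at most two to each. There are enough such centers, because $\sum_{q\in C}(\nu_q-1)=0$ implies
$$\sum_{q:\,\nu_q\ge2}\nu_q\le2\sum_{q:\,\nu_q\ge2}(\nu_q-1)=2\,|\{q:\nu_q=0\}|.$$
Thus each center is used at most twice, and $q_i\ne\phi(j)$ whenever $j\ne i$.

Let each location be served by one fixed nearest center in $C$, and put
$$\rho_i=2\sum_{x\text{ served by }q_i}u_x\,d(x,O),\qquad\text{so that}\qquad\sum_i\rho_i\le4B.$$
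Consider replacing $q_i$ by $p\in X_i$. Send all of $X_i$ to $p$, which saves $A_i-S(p)$. For $j\ne i$, send each $x\in X_j$ served by $q_i$ to $\phi(j)$. This costs at most $\rho_i$ in total, since
$$d(x,\phi(j))\le d(x,o_j)+d(o_j,C)\le d(x,C)+2d(x,O).$$
Hence $\Gamma(p)\ge(A_i-\rho_i-S(p))_+$. Lemma 5.1 and Cauchy–Schwarz now give
$$F\cdot\mathbb E\,\Gamma(p)=\sum_i\sum_{p\in X_i}u_p\,d(p,C)\,\Gamma(p)\ \ge\ \sum_i(A_i-\rho_i-2B_i)_+^2\ \ge\ \frac{(F-6B)_+^2}{k}.\qquad\square$$

### B.3 Privacy and Final Cost

*Proof of Theorem 5.4.* For privacy, note that each of the at most $k+T$ draws is a sampling step. The test for zero cost is the test $K_H\subseteq C$, which uses only released information. Given $H$, one record changes one coordinate of $u$ by at most one, and so changes every utility by at most $\Delta$. The weight of each action and the sum of these weights each change by a factor of at most $e^{\epsilon_t/2}$. Each choice of action is thus $\epsilon_t$-DP, and Lemma 4.1 bounds the total cost by $\epsilon_g+\epsilon_s+\epsilon_{\rm sw}\le\epsilon$.

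For utility, write $b=b_{\rm sw}$, $F_t=\Phi_u(C_t)$, and $L=\max\{16B,16kb\}$. Call a round *accurate* if the chosen utility is within $b$ of the largest. An action outside this range has probability at most $e^{-\epsilon_tb/(2\Delta)}=\beta_E/((k+1)T)$. So all rounds are accurate except with probability $\beta_E$.

An accurate round lowers the cost by at least $(\Gamma(p)-2b)_+$. Indeed, the largest utility is $\max\{b,\Gamma(p)\}$. A chosen swap therefore gains at least $(\Gamma(p)-b)_+$, and $\perp$ can be chosen only if $\Gamma(p)\le2b$.

Let $Y_t=F_t$ if $F_t>L$ and the first $t$ rounds are accurate, and let $Y_t=0$ otherwise. Accurate rounds never raise the cost, so $Y_t=0$ implies $Y_{t+1}=0$. If $Y_t>0$, then
$$Y_{t+1}\le F_t-\Gamma(p)+2b.$$
This also holds after an inaccurate round, because the right side is nonnegative. Moreover, $Y_t>0$ implies $B<F_t/16$ and $b<F_t/(16k)$. Lemma 5.3 then gives
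$$\mathbb E[Y_{t+1}\mid\text{history through round }t]\le\left(1-\frac{25}{64k}+\frac1{8k}\right)Y_t\le\left(1-\frac1{4k}\right)Y_t.$$
By Lemma 5.2, $\mathbb EY_0\le\beta_iM_0B$. A nonzero $Y_T$ exceeds $16B$, so Markov's inequality yields
$$\mathbb P[Y_T>0]\le e^{-T/(4k)}\,\frac{\beta_iM_0}{16}\le\beta_i.$$

Therefore $F_T\le L$ except with probability $\beta_i+\beta_E$. Apply Lemma 4.2 with $(\alpha,E)=(16,0)$ if $L=16B$, and with $(\alpha,E)=(0,16kb)$ otherwise. In both cases Equation (3) follows, with additional failure probability at most $\beta_g$. □
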